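# Control Capacity of Nonlinear Dynamic Systems in Continuous Time: A Logarithmic Law and Its Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empowerment is the capacity of the channel from an open-loop control signal to the observed final state of a dynamic system. It is understood for linear systems, and nonlinear systems are commonly handled by linearization. We study how fast it can grow with the control energy $P$ and the horizon $T\ge1$ when the dynamics is nonlinear and every actuator carries white noise of unit intensity.

We prove that if the vector fields are complete and generate a finite-dimensional Lie algebra, as in every bilinear system, then the capacity is at most $\kappa\ln(2+P+T)+c$. The coefficient $\kappa$ depends only on the dimension of the algebra. The system may be unstable, the noise degenerate and the sensor perfect. Two constructions mark the boundary of this law. A bilinear system with three states can attain any fraction below one of the Shannon limit $P/2$, using an exponentially long horizon. A system with quadratic vector fields can attain that fraction with a horizon proportional to $P$. Linear and bilinear models can therefore underestimate empowerment exponentially.

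## I. Introduction

A controlled system receives a whole signal and ends in a single state. The amount of information about the signal that survives in this state is a basic property of the system. Counting dimensions does not determine it, since one real number can hold arbitrarily many digits. What matters is whether the dynamics can write new digits without letting the noise destroy the old ones.

In this work we show that the Lie algebra of the system, which governs nonlinear controllability [1], also restricts this ability. A system with complete vector fields and noisy actuators can accumulate control information at a positive rate, at finite power, only if this algebra is infinite-dimensional.

### A. Empowerment

The control-to-state capacity was introduced under the name *empowerment* as a task-independent objective for agents [2], [3]. Tiomkin, Polani and Tishby [4] studied it for partially observed linear systems in continuous time. They found that it saturates with the horizon, and interpreted this as a window of the recent past set by the dynamics. They also proposed to reach nonlinear systems by local linear approximation. That approach has since produced successful controllers [5], [6]. It leaves open how the capacity of the nonlinear channel itself depends on energy and time.

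The closest limits on memory that we know come from other fields. The total Fisher memory of a noisy linear network is bounded by its dimension [7]. Noisy analog computers with bounded state spaces reduce to finite automata [8]. Affine recurrences that preserve a set of symbolic states cannot correct errors in the directions separating them [9].

These results do not bound the capacity of a bilinear system. Its reachable set can have exponential volume. Its noise can be squeezed into exponentially thin sets, whose position and orientation depend on the entire input. To our knowledge, no bound sublinear in the horizon at fixed power was known for this class.

Section II defines the problem and states the theorems. Section III represents the state as a product of random group elements. Section IV reduces the capacity bound to a statement about such products, which Section V proves. Section VI constructs the two extremal systems, and Section VII summarizes the work.

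## Main Result

No system in our model has capacity above $P/2$, the Shannon limit of its actuators. Within this limit there are three levels.

| Dynamics | Largest possible growth of the capacity |
|---|---|
| Linear, $n$ states (classical) | $\frac n2\ln(1+P/n)$, for every horizon |
| Complete fields with a finite-dimensional Lie algebra, including bilinear | of order $\min\{P,\ln(2+P+T)\}$ |
| Quadratic | nearly $P/2$, with $T$ proportional to $P$ |

The main theorem is the upper bound in the second row. Its proof shows that, up to polynomial factors, the position and shape of the noise are determined by a simpler part of the state at a bounded number of *key times*. Naming these times costs only logarithmically many nats.

## Notation

Information $I[\cdot\,;\cdot]$ and entropy $H[\cdot]$ are in nats, $\mathbf E$ is expectation, and $\|\cdot\|$ is the $L^2$ norm in time. For finite measures, $\mu\preceq_\eta Q$ means that $\mu(B)\le Q(B)+\eta$ for every Borel set $B$.

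In Sections III–V and the Appendix, $c$ denotes constants that depend only on the vector fields. For arguments at least one, $\mathrm{poly}(a,b,\dots)$ denotes a quantity bounded by $c(ab\cdots)^\kappa$, where $\kappa$ depends only on the dimension of the Lie algebra. We use the standard fact that a positive integer variable with mean $a$ has entropy at most $1+\ln a$.

## II. Problem Definition

Let $f_0,\dots,f_p$ be smooth vector fields on $\mathbb R^n$ or on a manifold. Consider the Stratonovich equation

$$dx=f_0(x)\,dt+\sum_{i=1}^p f_i(x)\circ dv_i,\qquad v(t)=\int_0^t u(s)\,ds+W(t),\tag{1}$$

where $W$ is a standard Wiener process and $x(0)$ is known. The output $y(T)$ is any function of $x(T)$ and of independent sensor noise. The control capacity is

$$C(P,T)=\sup\big\{I[u(\cdot);y(T)]:\ u\text{ independent of }W,\ \mathbf E\|u\|^2\le P\big\}.$$

The supremum is over all input laws. Forcing some components of $u$ to vanish turns the corresponding channels into pure disturbances and can only lower $C$. Our upper bounds therefore cover the linear model of [4] with full-rank process noise, after a change of energy unit.

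Three facts are elementary. First, $C(P,T)\le P/2$, because the relative entropy between $v$ and $W$ is $\|u\|^2/2$ for deterministic $u$. Second, using an input with probability $\theta$ and the zero input otherwise gives

$$C(\theta P,T)\ge\theta\,C(P,T),\qquad 0\le\theta\le1.\tag{2}$$

Third, the final state of a linear system, even a time-varying one, depends on at most $n$ orthonormal coordinates of $dv$. For such a system,

$$C(P,T)\le\tfrac n2\ln(1+P/n).\tag{3}$$

We call (1) a *Lie system of dimension $\ell$* if the $f_i$ are complete and generate a Lie algebra of finite dimension $\ell$. Every bilinear system, $f_i(x)=A_ix+b_i$, is a Lie system with $\ell\le n^2+n$.

**Theorem II.1 (logarithmic law).** *For every $\ell$ there is a number $\kappa(\ell)$ such that every Lie system of dimension $\ell$ satisfies*

$$C(P,T)\le\kappa(\ell)\ln(2+P+T)+c\qquad\text{for all }P\ge0,\ T\ge1.$$

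*The constant $c$ depends on the vector fields, but not on the initial state or the sensor.*

In the next two theorems the sensor adds to each state coordinate an independent centered Gaussian of variance at most $\sigma T$, as in [4]. Here $\sigma\ge0$ is arbitrary and fixed.

**Theorem II.2 (sharpness).** *For every $\delta\in(0,1)$ there are a single-input bilinear system on $\mathbb R^3$, started at $0$, and a time $T_0$ such that*

$$C(P,T)\ge(1-\delta)\min\{P/2,\ \ln T\}\qquad\text{for all }P\ge0,\ T\ge T_0.$$

**Theorem II.3 (failure at degree two).** *For every $\delta\in(0,1)$ and $R>0$ there are a single-input system with polynomial vector fields of degree at most two, an initial state from which its solutions do not explode, and a time $T_0$ such that*

$$C(P,T)\ge(1-\delta)\min\{P/2,\ RT\}\qquad\text{for all }P\ge0,\ T\ge T_0.$$

Actuator noise is needed in Theorem II.1. The noiseless system $\dot x=x+u$, observed in Gaussian noise of fixed variance, has capacity $T+O(1)$ at fixed $P>0$.

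## III. State Process Representation

We first lift a Lie system to a group that splits as a semidirect product. The use of a Cartan subalgebra for this purpose is a standard device of Lie theory. The structure theorems we need can be found in [10].

**Lemma III.1.** *For a Lie system of dimension $\ell$ there exist:*

- *a simply connected Lie group $G=U\rtimes(S\times L)$ of dimension at most $2\ell+2$, with $U,L$ nilpotent and $S$ semisimple, acting on the state space on the right;*
- *a homomorphism $\chi:G\to\mathbb R$ that is trivial on $U$ and $S$;*
- *generators $a_0,\dots,a_{p'}$ of the Lie algebra $\mathfrak g$, with $d\chi(a_0)=1$ and $d\chi(a_i)=0$ for $i\ge1$, such that $a_i$ induces $f_i$ for $i\le p$ and the zero field for $i>p$.*

*Proof.* Let $\mathfrak f$ be the algebra of the system. Let $\mathfrak g'\subset\mathfrak f\oplus\mathbb R$ be generated by $(f_0,1)$ and the $(f_i,0)$, $i\ge1$. Take a Levi decomposition $\mathfrak g'=\mathfrak r\rtimes\mathfrak s$. The ideal $\mathfrak u=[\mathfrak g',\mathfrak r]$ is nilpotent.

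Let $\mathfrak z$ be the centralizer of $\mathfrak s$ in $\mathfrak r$. Complete reducibility gives $\mathfrak r=\mathfrak z+[\mathfrak s,\mathfrak r]$. A Cartan subalgebra $\mathfrak l$ of $\mathfrak z$ is nilpotent and satisfies $\mathfrak z=\mathfrak l+[\mathfrak z,\mathfrak z]$. Hence $\mathfrak g'=\mathfrak u+\mathfrak s+\mathfrak l$, and addition defines a surjective homomorphism

$$\mathfrak g:=\mathfrak u\rtimes(\mathfrak s\oplus\mathfrak l)\longrightarrow\mathfrak g'.$$

Take preimages $a_0,\dots,a_p$ of the generators and append a basis of the kernel. The $\mathbb R$-coordinate vanishes on commutators, hence on $\mathfrak u$ and $\mathfrak s$, and it integrates to $\chi$.

By Palais' theorem [11], a homomorphism into a finite-dimensional algebra generated by complete vector fields integrates to an action of the simply connected group. ∎

If $\dim G=1$ the capacity is zero, so we exclude this case. Regard the $a_i$ as left-invariant fields. For $i>p$, let $v_i$ be further independent Wiener processes, and solve

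$$dg=a_0(g)\,dt+\sum_{i=1}^{p'}a_i(g)\circ dv_i,\qquad g(0)=e.$$

Then $x(t)=x(0)\cdot g(t)$, so it suffices to bound $I[u;g(T)]$. For deterministic $u$, the increments $g(s)^{-1}g(t)$ over disjoint intervals are independent.

The element $g(t)$ lies in $G_t=\chi^{-1}(t)$. In exponential coordinates on $U$ and $L$, this set is $\mathbb R^d\times S\times L_t$, where $d=\dim U$ and $L_t$ is an affine hyperplane. Densities on $G_t$ refer to the product, denoted $\mathrm{vol}$, of Lebesgue, Haar and Lebesgue measure.

Fix compact neighborhoods $\Omega_S,\Omega_L$ of the identity in $S$ and $L$, and put

$$\Omega=\exp([-1,1]^d)\,(\Omega_S\times\Omega_L).$$

**Lemma III.2.** *There is $\Delta_0>0$ with the following property. Let $\Lambda\ge1$ be an integer, let $0<\Delta\le\Delta_0/\Lambda$, and let $u$ be deterministic with $\|u\|^2\le\Lambda$. Then the law of $g(\Delta)$ is within total variation distance $c\Delta^2$ of a probability law on $\Omega\cap G_\Delta$ with density at most $\mathrm{poly}(1/\Delta)$.*

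This follows from a standard hypoelliptic estimate and is proved in the Appendix.

## IV. Mutual Information

Let $\mu_u$ be the law of $g(T)$ under the deterministic control $u$. A channel has small capacity if one measure of small mass nearly dominates all of its output laws.

**Lemma IV.1.** *Let $\Lambda\ge1$, and let $Q$ have mass $M\ge1$. Suppose that $\mu_u\preceq_{1/\Lambda}Q$ whenever $\|u\|^2\le\Lambda$. Then $I[u;g(T)]\le\ln M+3$ for every input law supported on these controls.*

*Proof.* Write $\mu_u=\mu'+\mu''$, where $\mu'\le Q$ and $\mu''$ has mass $\theta\le1/\Lambda$. The Cameron–Martin formula and conditional Jensen give

$$\int(d\mu_u/d\mu_0)^2\,d\mu_0\le e^\Lambda.$$

Put $Q^*=Q/(2M)+\mu_0/2$. By the log-sum inequality and then Jensen's inequality,

$$D(\mu_u\|Q^*)\le\ln(2M)+\int\ln\frac{d\mu''}{d\mu_0}\,d\mu''\le\ln(2M)+\theta\ln\frac{e^\Lambda}{\theta}\le\ln M+3.$$

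The mutual information is at most the average of the left side. ∎

The dominating measure comes from the following statement, in which the control no longer appears.

**Proposition IV.2.** *Fix $\Delta>0$, an integer $N\ge1$, $K\ge1$ and $\eta\in(0,1)$. There is a measure $Q$ on $G$ of mass $\mathrm{poly}(N,K,1/\eta)$ such that*

$$\mathrm{Law}(\xi_1\xi_2\cdots\xi_N)\preceq_\eta Q$$

*for all independent $\xi_1,\dots,\xi_N$ in $\Omega\cap G_\Delta$ with densities at most $K$. The measure does not depend on these densities, and the bound on its mass is uniform in $\Delta$.*

*Proof of Theorem II.1.* Fix an integer $\Lambda\ge1$ and a control with $\|u\|^2\le\Lambda$. Divide $[0,T]$ into $N=\lceil c'\Lambda T^2\rceil$ steps of length $\Delta=T/N$. For a large constant $c'$, Lemma III.2 applies to every step, and the errors sum to at most $cN\Delta^2\le1/(2\Lambda)$.

Since $1/\Delta\le N$, Proposition IV.2 with $\eta=1/(2\Lambda)$ gives one measure of mass $\mathrm{poly}(\Lambda,T)$ that satisfies the hypothesis of Lemma IV.1. Inputs of energy at most $\Lambda$ therefore carry at most $\kappa'\ln(\Lambda T)+c$ nats, with $\kappa'=\kappa'(\ell)$.

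For a general input, put $\Lambda=\lfloor\|u\|^2\rfloor+1$, so that $\mathbf E\Lambda\le P+1$. Jensen's inequality gives

$$I[u;g(T)]\le H[\Lambda]+I[u;g(T)\mid\Lambda]\le1+\ln(P+1)+\kappa'\ln\big((P+1)T\big)+c.\qquad∎$$

## V. Information Decomposition

This section proves Proposition IV.2. We treat $S\times L$ first, then establish two facts about polynomials, and finally add the factor $U$.

### A. The Factor $S\times L$

Although $S$ may have exponential volume growth, the noise in the first and last steps hides all but polynomially many of the possibilities.

**Lemma V.1.** *For $1\le j\le N$ there is a measure $R_j$ on $S\times L$, of mass $\mathrm{poly}(N,K)$, that dominates the law of every product of $j$ independent elements of $\Omega_S\times(\Omega_L\cap L_\Delta)$ with densities at most $K$.*

*Proof.* We first find a fixed compact set $\Omega'\subset S$ and $\mathrm{poly}(N)$ elements $s_i$ such that

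$$\Omega_S^N\subset\bigcup_i\Omega's_i\Omega'.\tag{4}$$

Use the Cartan decomposition $S=\mathcal K\exp(\mathfrak a)\mathcal K$. The group $\mathcal K$ contains the center $Z$ of $S$ as a discrete cocompact subgroup, and $Z$ is finitely generated abelian of rank at most $\dim S$. Thus every $s\in\Omega_S^N$ has the form

$$s=k_1\zeta\exp(b)k_2,$$

with $k_1,k_2$ in a fixed compact set, $\zeta\in Z$ and $b\in\mathfrak a$.

The operator norm of $\mathrm{Ad}(s)$ is at most $c^N$, so $|b|\le cN$. It follows that $\zeta$ is a product of $O(N)$ elements of a fixed compact set.

The Iwasawa decomposition $S=\mathcal K\mathcal A\mathcal N$ lets $S$ act on $S/\mathcal A\mathcal N\cong\mathcal K$. Give this space a $Z$-invariant Riemannian metric. The action of $Z$ is proper and cocompact, and it commutes with $S$. The elements of a compact subset of $S$ therefore move all points by a bounded distance. So $\zeta$ moves the base point by $O(N)$, and it has word length $O(N)$ in $Z$ by the Švarc–Milnor lemma. There are $\mathrm{poly}(N)$ such elements. Rounding $b$ to a lattice in $\mathfrak a$ proves (4).

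Let $\lambda_S$ be Haar measure restricted to $\Omega_S$, and let $\lambda_L$ be Lebesgue measure on $\Omega_L\cap L_\Delta$. Take $R_1=K\lambda_S\otimes\lambda_L$. For $j\ge2$, condition on the product $(s,l)$ of the middle $j-2$ factors. The conditional law is at most

$$K^2(\lambda_S*\delta_s*\lambda_S)\otimes(\lambda_L*\delta_l*\lambda_L).$$

Since $S$ is unimodular, (4) bounds the first factor by

$$\sum_i\mathrm{Haar}|_{\Omega_S\Omega'}*\delta_{s_i}*\mathrm{Haar}|_{\Omega'\Omega_S},$$

which has mass $\mathrm{poly}(N)$.

Translations of $L$ preserve Lebesgue measure and add a constant to $\chi$, so they preserve the measures on its level sets. The second factor is therefore at most $c$ times Lebesgue measure on $\Omega_L^N\cap L_{j\Delta}$. By the Baker–Campbell–Hausdorff formula, this set lies in a ball of radius $\mathrm{poly}(N)$. Neither bound depends on $(s,l)$. ∎

If $d=0$, Proposition IV.2 is now proved. Assume from here on that $d\ge1$.

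### B. Two Facts About Polynomials

Choose $D=D(d)$ so large that

$$r:=\binom{D+d}{d}>\binom{dD+d-1}{d-1}.\tag{5}$$

This is possible because the two sides have degrees $d$ and $d-1$ in $D$.

The next lemma combines compactness with the classical dimension count behind annihilating polynomials. Related nondegeneracy criteria appear in [12], [13].

**Lemma V.2.** *For each $k$ there is $c_k>0$ with the following property. If $\varphi_1,\dots,\varphi_r$ are polynomials of degree at most $dD$ in $k$ variables, with orthonormal coefficient vectors, then some $d\times d$ minor of their Jacobian matrix has a coefficient of modulus at least $c_k$.*

*Proof.* Such tuples form a compact set, so it suffices to show that some minor is a nonzero polynomial. Otherwise the maximal rank $j$ of $\varphi=(\varphi_1,\dots,\varphi_r)$ is less than $d$.

Near a point of maximal rank the rank is constant. Take a $j$-dimensional affine subspace through this point, transversal to the fiber of $\varphi$. By the constant rank theorem it meets the fiber of every nearby point. A linear combination of the $\varphi_i$ that vanishes on the subspace therefore vanishes on an open set, and so is zero.

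The restrictions of the $\varphi_i$ to the subspace are thus linearly independent. This gives $r\le\binom{dD+j}{j}$, contradicting (5). ∎

The second lemma rests on the principle that a polynomial is rarely much smaller than its derivative, as in Kane's work [14]. The use of Bézout's theorem in Step 4 below also follows [14].

**Lemma V.3.** *Let $z_1,\dots,z_N$ be independent vectors in $[-1,1]^d$ with densities at most $K_1$. Let $J(z)$ be a polynomial of degree at most $k$ with a coefficient of modulus at least one. Put $B=(1+Nd)^k$. For $0<\rho<1$,*

$$\Pr\{|J(z)|<\rho^k/B\}\le2^dk^2K_1B\rho.$$

*Proof.* Let $\psi$ be a univariate polynomial of degree at most $k$. The identity $\psi'/\psi=\sum_i(t-t_i)^{-1}$ shows that $\{|\psi|<\rho|\psi'|\}$ lies within distance $k\rho$ of the complex roots $t_i$. This set therefore has length at most $2k^2\rho$.

By Fubini's theorem, each event $\{|\partial^\alpha J|<\rho|\partial_j\partial^\alpha J|\}$ has probability at most $2^dk^2K_1\rho$. There are at most $B$ pairs $(\alpha,j)$ with $|\alpha|<k$. Outside all these events,

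$$|J(z)|\ge\rho^k\max_\alpha|\partial^\alpha J(z)|.$$

Taylor expansion about $z$ bounds every coefficient of $J$ by $B\max_\alpha|\partial^\alpha J(z)|$. The maximum is therefore at least $1/B$. ∎

### C. Key Times

*Proof of Proposition IV.2.* Write $\xi_t=\exp(z_t)m_t$, with $z_t\in[-1,1]^d$ and $m_t\in S\times L$. Put $h_0=e$ and $h_t=m_1\cdots m_t$. Then

$$\xi_1\cdots\xi_N=\exp(F(z))\,h_N,\qquad F(z)=\log\prod_{t=1}^N\exp\big(\mathrm{Ad}(h_{t-1})z_t\big).$$

For a fixed path $h$, nilpotency makes $F:\mathbb R^{Nd}\to\mathbb R^d$ a polynomial map of degree at most $d$. Also $F(z_1,0,\dots,0)=z_1$. The coefficients of $F$ may be exponentially large or small, and we will not estimate them.

*Step 1: conditioning.* Let $V\ge1$ bound the volume of $\Omega_S\times(\Omega_L\cap L_\Delta)$ for all $\Delta$. Call the path *regular* if, for every $t$, the marginal density of $m_t$ at its realized value is at least $\eta/(2NV)$. The path is regular with probability at least $1-\eta/2$. Given a regular path, the $z_t$ are independent with densities at most $K_1=2NVK/\eta$.

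*Step 2: choosing the key times.* Let $\mathcal P$ be the $r$-dimensional space of polynomials of degree at most $D$ on $\mathbb R^d$. Each monomial in $z$ defines a linear functional on $\mathcal P$, namely its coefficient in $q\circ F$. These functionals span $\mathcal P^*$, because $F$ is onto.

Select $r$ of them whose determinant has maximal modulus, as in the construction of an Auerbach basis. By Cramer's rule, every other one is a combination of the selected functionals with weights in $[-1,1]$.

Let $\tau$ consist of the time $1$ and all times $t$ for which a coordinate of $z_t$ occurs in a selected monomial. Then

$$|\tau|\le1+rdD,\tag{6}$$

independently of $N$. Let $F_\tau$ be $F$ with $z_t=0$ for $t\notin\tau$. The selected coefficients of $q\circ F$ and $q\circ F_\tau$ agree. Hence, for all $q\in\mathcal P$,

$$\max|\text{coefficient of }q\circ F|\le r\max|\text{coefficient of }q\circ F_\tau|.\tag{7}$$

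*Step 3: choosing coordinates on $U$.* For any set $\tau\ni1$ satisfying (6), the map $F_\tau$ is onto and depends only on $h_\tau:=(h_{t-1})_{t\in\tau}$. Apply Gram–Schmidt to the monomial basis of $\mathcal P$ to obtain $q_1,\dots,q_r$ such that the $q_i\circ F_\tau$ have orthonormal coefficient vectors.

Lemma V.2 provides $d$ of the $q_i$, forming a map $\Psi:\mathbb R^d\to\mathbb R^d$, and $d$ scalar variables $z_{\mathcal I}$, such that

$$\det\frac{\partial(\Psi\circ F_\tau)}{\partial z_{\mathcal I}}$$

has a coefficient of modulus at least $c_*$. By (6), we can take $c_*>0$ to depend only on $d$. Take the first valid choice in a fixed order. Then **$\Psi$ is a Borel function of $(\tau,h_\tau)$ alone.**

Now use the set $\tau$ of Step 2. By (7), throughout the cube,

$$|\Psi(F(z))|_\infty\le R_*:=r(1+Nd)^{dD}.\tag{8}$$

The polynomial $J=\det\big(\partial(\Psi\circ F)/\partial z_{\mathcal I}\big)$ has degree at most $d^2D$. Setting the variables outside $\tau$ to zero recovers the minor above, so $J$ also has a coefficient of modulus at least $c_*$.

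Apply Lemma V.3 to $J/c_*$. It gives a number $b>0$, the same for all regular paths, such that

$$\Pr\{|J(z)|<b\mid h\}\le\eta/2,\qquad 1/b\le\mathrm{poly}(N,K,1/\eta).\tag{9}$$

*Step 4: dominating the conditional law.* Define a measure on $\mathbb R^d$ by

$$\nu_{\tau,h_\tau}(dw)=\mathbf 1\{|\Psi(w)|_\infty\le R_*\}\,|\det\Psi'(w)|\,dw.$$

By Bézout's theorem, a point has at most $D^d$ nonsingular preimages under $\Psi$. The area formula then bounds the mass of $\nu_{\tau,h_\tau}$ by $(2DR_*)^d$.

Fix all variables except $z_{\mathcal I}$. A point has at most $d^d$ nonsingular preimages under $z_{\mathcal I}\mapsto F(z)$, and

$$J=\det\Psi'(F)\,\det(\partial F/\partial z_{\mathcal I}).$$

By (8) and the area formula, for every Borel set $B\subset\mathbb R^d$,

$$\mathrm{Leb}\{z_{\mathcal I}\in[-1,1]^d:F\in B,\ |J|\ge b\}\le\frac1b\int_{[-1,1]^d}\mathbf 1_B(F)\,|J|\,dz_{\mathcal I}\le\frac{d^d}{b}\nu_{\tau,h_\tau}(B).$$

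At most $d$ of the vectors $z_t$ contain a variable of $z_{\mathcal I}$. Their joint density is at most $K_1^d$, and they contain at most $d^2$ further coordinates. Integrating out the fixed variables and using (9), we obtain for every regular path

$$\mathrm{Law}(F(z)\mid h)\preceq_{\eta/2}K_2\,\nu_{\tau,h_\tau},\qquad K_2=2^{d^2}d^dK_1^d/b.\tag{10}$$

*Step 5: summing over the key times.* The set $\tau$ in (10) depends on the whole path. We remove this dependence by replacing the right side with its sum over all $\tau\ni1$ satisfying (6). There are $\mathrm{poly}(N)$ such sets.

For a *fixed* $\tau$, the tuple $(h_\tau,h_N)$ is a function of $|\tau|$ independent products of consecutive $m_t$. Each $m_t$ has density at most $2^dK$. By Lemma V.1 and (6), the law of this tuple is dominated by a measure $R_\tau$ of mass $\mathrm{poly}(N,K)$ that does not depend on the densities. For Borel $B\subset G$, put

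$$Q(B)=K_2\sum_\tau\int\nu_{\tau,h_\tau}\{w:\exp(w)h_N\in B\}\;R_\tau(dh_\tau,dh_N).$$

Averaging (10) over the path, and adding the probability of an irregular path, gives

$$\Pr\{\xi_1\cdots\xi_N\in B\}\le Q(B)+\eta.$$

The mass of $Q$ is $\mathrm{poly}(N,K,1/\eta)$. ∎

## VI. Asymptotic Analysis

Both constructions use rare pulses, which are known to approach the capacity per unit energy of a Gaussian channel [15]. The difficulty is that the decoder sees only $x(T)$. The system itself must detect the pulses and keep the result.

### A. Bilinear Systems

The first coordinate below is a sharpened form of the Shiryaev–Roberts detection statistic [16]. The other two record when it peaked.

*Proof of Theorem II.2.* Put $\gamma=\delta/4$ and $\omega=3/\gamma$, and take

$$dx_1=(1-\tfrac\omega2x_1)\,dt+\omega x_1\circ dv,\qquad dx_2=x_1\,dt,\qquad dx_3=x_2\,dt.\tag{11}$$

With $Z(s,t)=v(t)-v(s)-(t-s)/2$, the solution satisfies

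$$x_2(T)=\iint_{0\le s\le t\le T}e^{\omega Z(s,t)}\,ds\,dt,\qquad x_3(T)=\iint_{0\le s\le t\le T}(T-t)\,e^{\omega Z(s,t)}\,ds\,dt.$$

Thus $T-x_3(T)/x_2(T)$ is the mean of $t$ under the weight $e^{\omega Z}$.

Let $u$ be the indicator of $[\theta,\theta+\lambda]$, where $\lambda=2(1+3\gamma)\ln T$ is both its length and its energy. Choose $\theta$ uniformly among the first $\lfloor T/(2\ln^2T)\rfloor$ nonnegative multiples of $2\ln^2T$.

With probability tending to one as $T\to\infty$, uniformly in $\theta$, the following hold:

- (a) $W(t)-W(s)-(t-s)/2\le(1+\gamma)\ln T$ for all $0\le s\le t\le T$;
- (b) $W(t)-W(s)-(t-s)/4\le3\ln T$ for all $0\le s\le t\le T$;
- (c) $Z(s,t)\ge(1+2\gamma)\ln T$ for $s\in[\theta,\theta+1]$ and $t\in[\theta+\lambda-1,\theta+\lambda]$.

For (a) and (b), apply $\Pr\{\sup_t(W(t)-\mu t)>a\}=e^{-2\mu a}$ from each integer time $s$, with $a=(1+\gamma/2)\ln T$ and $a=\frac52\ln T$ respectively. Take a union bound. The largest oscillation of $W$ on a unit interval is $O(\sqrt{\ln T})$ in probability, which handles noninteger $s$. For (c), the drift contributes at least $\lambda/2-1$, and the fluctuation is $O(\sqrt\lambda)$ in probability.

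Suppose that $t$ lies outside $\mathcal J_\theta=[\theta,\theta+\lambda+\ln^2T]$. Then either $(s,t)$ misses the pulse or $t-s\ge\ln^2T$. For large $T$, (a) and (b) give $Z(s,t)\le(1+\gamma)\ln T$ in these two cases. By (c), such pairs carry at most a fraction $T^{2-\omega\gamma}=1/T$ of the weight. Hence $T-x_3/x_2$ lies within distance one of $\mathcal J_\theta$.

By (c) we also have $x_2(T)\ge T^6$, so the sensor noise changes the ratio by $o(1)$ in probability. The output therefore identifies $\theta$ with probability tending to one. Fano's inequality gives $C(\lambda,T)\ge(1-o(1))\ln T$. The theorem follows from (2), monotonicity in $P$, and $3\gamma<\delta$. ∎

**Remark.** For (11), the shortest horizon $T\ge1$ at which $C(P,T)\ge(1-\delta)P/2$ is $e^{\Theta(P)}$ as $P\to\infty$. The lower bound comes from Theorem II.1 and the upper bound from Theorem II.2. This system therefore has no saturation horizon set by its dynamics alone.

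Adding the integrator $dx_4=dv$, which by itself has capacity $\frac12\ln(1+P)$, gives a bilinear system whose capacity with a perfect sensor is of exact order $\min\{P,\ln(2+P+T)\}$ for all $P\ge0$ and $T\ge1$.

### B. Quadratic Systems

In each period the next system doubles a register, adds a noisy digit, and rounds the result. Rounding by a flow, and its implementation by polynomial equations, are ideas from analog computation [17], [18]. The reduction to degree two is classical [19].

*Proof of Theorem II.3.* Put $\gamma=\delta/5$, and write $\langle x\rangle$ for the integer nearest to $x$.

*Step 1: the signal.* Let $\beta_0,\beta_1,\dots$ be independent Bernoulli$(q)$ digits, and put $A^2=2(1+\gamma)^3\ln(1/q)$. Let $u=\sqrt2A\beta_k$ on $[k,k+\frac12]$ and $u=0$ on the rest of the period. The mean energy per period is $qA^2$. Set

$$\psi_k=\frac{1+\gamma}{\sqrt2A}\big(v(k+\tfrac12)-v(k)\big)=\frac{1+\gamma}2\Big(\beta_k+\frac{\zeta_k}A\Big),$$

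where the $\zeta_k$ are independent standard Gaussians. The Gaussian tail bound gives

$$\Pr\{\langle\psi_k\rangle\ne\beta_k\}\le2q^{1+\gamma}+2q^{1+\gamma^2(1+\gamma)}\le4q^{1+\gamma^2}.\tag{12}$$

An integer variable $e$ with $\Pr\{e\neq0\}\le5q^{1+\gamma^2}$ and $\mathbf E|e|\le5$ has entropy $O(q^{1+\gamma^2}\ln(1/q))$. This follows by conditioning on $\{e\ne0\}$. Fix $q$ so small that this entropy is at most $\gamma q\ln(1/q)$ and $A\ge1$.

*Step 2: an ideal period.* On $[0,1]$ consider

$$dX^*=-a^*(t)\sin(2\pi X^*)\,dt+b^*(t)\,dv,\tag{13}$$

driven by the input of period $k$. On the first half take $(a^*,b^*)=(0,(1+\gamma)/(\sqrt2A))$. On the second half take $(a^*,b^*)=(\bar a,0)$.

The first half adds $\psi_k$, and the second half moves the state toward its nearest integer. Let $\rho\in(0,\frac14)$ be a small number, fixed in Step 4. Choose $\bar a$ so large that every point at distance at least $\rho$ from $\mathbb Z+\frac12$ ends within $\rho/2$ of that integer.

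*Step 3: an analytic system.* Put

$$\Gamma(t)=1-(1-e^{-t})e^{2\pi it},\qquad\phi(t)=t-\tfrac12-\tfrac1\pi\arg\Gamma(t).$$

For $t\ge0$ we have $\mathrm{Re}\,\Gamma>0$, so $\phi$ is analytic. It satisfies $\phi(k)=k-\frac12$ and $|\phi(k+t)-k|\le1$ for $0\le t\le1$.

For $0<t<1$ we have $\arg(1-e^{2\pi it})=\pi(t-\frac12)$. Hence, for each such $t$,

$$\epsilon_k(t):=2^{\phi(k+t)-k}-1=O(e^{-k}).$$

For trigonometric polynomials $a,b$ of period one, define

$$dw=\big[(\ln2)\phi'(t)\,w-a(t)\sin(2\pi w)\big]dt+b(t)\,dv,\qquad w(0)=0.\tag{14}$$

This equation is Lipschitz in $w$ on bounded time intervals, so its solution is global.

Put $X_k=w(k)/\sqrt2$. In period $k$, the process $X(t)=w(k+t)/(1+\epsilon_k(t))$ runs from $2X_k$ to $X_{k+1}$ and solves

$$dX=(1+\epsilon_k)^{-1}\big[-a\sin\big(2\pi(1+\epsilon_k)X\big)\,dt+b\,dv\big].$$

Its increments have uniformly bounded mean modulus, so $\mathbf E|X(t)|=O(2^k)$. Since $2<e$, it follows that $\epsilon_k(t)X(t)\to0$ in $L^1$ for each $t\in(0,1)$.

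Start (13) at $2X_k$ as well. Dominated convergence, Doob's inequality and Gronwall's inequality give

$$\limsup_{k\to\infty}\mathbf E|X_{k+1}-X^*(1)|\le e^{\pi\bar a}\big(\|a-a^*\|+(2+A)\|b-b^*\|\big),$$

with norms in $L^2[0,1]$. Choose $a$ and $b$ so that the right side is less than $\rho^2$.

*Step 4: the errors.* The variable $\zeta_k$ is independent of $X_k$ and $\beta_k$, and a nondegenerate Gaussian has bounded density modulo one. So $2X_k+\psi_k$ lies within $\rho$ of $\mathbb Z+\frac12$ with probability $O(\rho)$. The implied constants in this step depend only on $\gamma$ and $q$.

By Steps 2 and 3 and Markov's inequality, for all large $k$ we have, with probability $1-O(\rho)$,

$$\langle X_{k+1}\rangle=\langle2X_k+\psi_k\rangle,\qquad|X_{k+1}-\langle X_{k+1}\rangle|\le\rho.$$

Apply the second statement to the preceding period. Note also that $\psi_k$ is within $2\rho$ of $\mathbb Z+\frac12$ with probability $O(\rho)$. It follows that $\langle X_{k+1}\rangle=2\langle X_k\rangle+\langle\psi_k\rangle$ with probability $1-O(\rho)$.

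Fix $\rho$ so that this exceptional probability is at most $q^{1+\gamma^2}$, and define

$$e_k=\langle X_{k+1}\rangle-2\langle X_k\rangle-\beta_k.$$

By (12), $\Pr\{e_k\ne0\}\le5q^{1+\gamma^2}$ for large $k$. Moreover,

$$|e_k|\le2+|X_{k+1}-X^*(1)|+|\psi_k-\beta_k|,$$

so $\mathbf E|e_k|\le5$ for large $k$. Step 1 now gives $H[e_k]\le\gamma q\ln(1/q)$. The finitely many earlier errors have finite mean modulus, and hence finite entropy.

*Step 5: the information.* Put $N=\lfloor T\rfloor$ and set $u=0$ after time $N$. We have

$$\langle X_N\rangle=\sum_{k<N}2^{N-1-k}(\beta_k+e_k),$$

so $\langle X_N\rangle$ and the errors together determine all the digits.

Let $y$ be the noisy reading of $w(T)$. The integer $\langle2^{N-\phi(T)-1}y\rangle-\langle X_N\rangle$ has mean modulus $O(\sqrt T)$, and thus entropy $O(\ln T)$. For large $T$,

$$I[u;y]\ge NH[\beta_0]-\sum_{k<N}H[e_k]-O(\ln T)\ge(1-2\gamma)Nq\ln\frac1q\ge(1-\delta)\frac{NqA^2}2.$$

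The mean energy is $NqA^2$. By (2),

$$C(P,T)\ge\tfrac12(1-\delta)\min\{P,\ \lfloor T\rfloor qA^2\}.\tag{15}$$

*Step 6: quadratic form.* By the Stratonovich chain rule, the seven variables

$$w,\quad\sin2\pi w,\quad\cos2\pi w,\quad e^{-t},\quad\sin2\pi t,\quad\cos2\pi t,\quad|\Gamma(t)|^{-2}$$

solve an autonomous system (1) with polynomial fields, say of degree at most $j$.

Take all their monomials of degrees $1,\dots,j$ as the state. The derivative of such a monomial along either field has degree at most $2j-1$, so it is a polynomial of degree at most two in the new state. By pathwise uniqueness, the solution of this quadratic system from the corresponding initial state is the global one obtained from (14).

Finally, replacing $(f_0,f_1)$ by $(\alpha f_0,\sqrt\alpha f_1)$ speeds up time by the factor $\alpha$ and preserves both the energy and the noise intensity. For large $\alpha$, (15) gives the theorem. ∎

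## VII. Summary

For open-loop control through noisy actuators, completeness of the vector fields and a finite-dimensional Lie algebra force empowerment to grow at most logarithmically in energy and horizon. Instability, degenerate noise and perfect sensing do not change this. Bilinear systems attain the logarithmic order, and can remember the timing of a pulse from anywhere in their past. Quadratic systems can already correct their own errors and store information at nearly the Shannon rate.

The last result limits what model approximation can achieve. At $P=2RT$, the system of Theorem II.3 has capacity at least $(1-\delta)RT$ for large $T$. With the same actuator noise, every linearization of it has capacity $O(\ln T)$ by (3). The same holds for every fixed finite-dimensional bilinear model of it, by Theorem II.1.

Our results concern growth, and they do not give the value of the capacity at a particular state. The coefficient $\kappa(\ell)$ produced by the proof is large. Its optimal value remains open, as does a criterion for which systems with infinite-dimensional Lie algebras have a positive rate.

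## Appendix: Proof of Lemma III.2

We use the following estimate of Kusuoka and Stroock [20, Theorem 2.17 and Corollary 3.25]. Consider a Stratonovich equation on $\mathbb R^k$ whose fields are bounded together with all their derivatives. Suppose that the noise fields, together with their iterated brackets of length at most $j$ with the drift and noise fields, span $\mathbb R^k$ uniformly. Then the solution at time $t\le1$ has density at most $ct^{-\nu}$, where $\nu$ depends only on $k$ and $j$.

*Localization.* Let $O\subset\Omega$ be a small symmetric coordinate neighborhood of $e$. Let $\mathcal E$ be the event that $g$ stays in $O$ during $[0,\Delta]$.

Before the exit time, the finite-variation part of $g$ moves by at most $c(\Delta+\sqrt{\Delta\Lambda})$ in the chart. For small $\Delta_0\le1$ this is less than half the distance to the boundary. The supremum of the martingale part has fourth moment at most $c\Delta^2$. Hence $\Pr(\mathcal E^c)\le c\Delta^2$.

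*A window of small energy.* Divide $[0,\Delta]$ into $\Lambda$ windows of length $\epsilon=\Delta/\Lambda\ge\Delta^2$. On one of them, $u$ has energy at most one.

Write $g(\Delta)=g_1g_2g_3$, where the factors are the independent increments before, during and after that window. On $\mathcal E$ all three lie in $O^2$. Moreover, $\mathcal E$ implies the event $\mathcal E_2$ that the increment process stays in $O^2$ throughout the window.

*Smoothing in the window.* Suppose first that the control vanishes there, and restart $g$ from $e$ at the beginning of the window. The process $\exp(-ta_0)g(t)$ is a time-homogeneous diffusion on $G_0$. Its noise fields are the $a_i$, $i\ge1$. Its drift is the left-invariant field of $a_0$ minus the right-invariant one.

Left- and right-invariant fields commute. So the relevant brackets are the left-invariant fields of the ideal generated by $a_1,\dots,a_{p'}$. This ideal is $\ker d\chi$, because together with $a_0$ it spans $\mathfrak g$. Brackets of length at most $\dim G$ suffice.

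If $O$ and $\Delta_0$ are small, then on $\mathcal E_2$ the diffusion stays in a fixed coordinate ball of $G_0$. Cut off the fields outside a larger ball. Add noise fields that vanish on the first ball and span uniformly wherever the cutoff acts. The cited estimate then gives

$$\Pr_0\{g_2\in B,\ \mathcal E_2\}\le c\epsilon^{-\nu}\mathrm{vol}(B).$$

With a control of energy at most one, the Cameron–Martin density has second moment at most $e$. By Cauchy–Schwarz, the same event then has probability at most $(c\epsilon^{-\nu}\mathrm{vol}(B))^{1/2}$.

*Conclusion.* Condition on $g_1,g_3\in O^2$. Translations by these elements distort $\mathrm{vol}$ on $\Omega$ by bounded factors. For $B\subset\Omega\cap G_\Delta$ we obtain

$$\Pr\{g(\Delta)\in B,\ \mathcal E\}\le\big(K_0\,\mathrm{vol}(B)\big)^{1/2},\qquad K_0=c\Delta^{-2\nu}.$$

This subprobability measure therefore has a density. The set where the density exceeds $K_0\Delta^{-4}$ has volume at most $\Delta^4/K_0$, and hence mass at most $\Delta^2$.

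Discard that set and renormalize. The total discarded mass is at most $c\Delta^2$, which is at most $\frac12$ for small $\Delta_0$. The remaining density is at most $2K_0\Delta^{-4}$. ∎

## References

[1] R. W. Brockett, "System theory on group manifolds and coset spaces," *SIAM J. Control*, vol. 10, 1972.

[2] A. S. Klyubin, D. Polani, and C. L. Nehaniv, "Empowerment: A universal agent-centric measure of control," *IEEE Congress on Evolutionary Computation*, 2005.

[3] C. Salge, C. Glackin, and D. Polani, "Empowerment – an introduction," arXiv:1310.1863.

[4] S. Tiomkin, D. Polani, and N. Tishby, "Control capacity of partially observable dynamic systems in continuous time," arXiv:1701.04984.

[5] S. Tiomkin, I. Nemenman, D. Polani, and N. Tishby, "Intrinsic motivation in dynamical control systems," arXiv:2301.00005.

[6] W. Chung, T. Shah, V. Makarenko, and S. Tiomkin, "A unified framework for empowerment and predictive control," arXiv:2610.03563.

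[7] S. Ganguli, D. Huh, and H. Sompolinsky, "Memory traces in dynamical systems," *Proc. Natl. Acad. Sci. USA*, vol. 105, 2008.

[8] W. Maass and P. Orponen, "On the effect of analog noise in discrete-time analog computations," *Neural Computation*, vol. 10, 1998.

[9] J. Chung, H. Choi, and S. J. Kim, "Rethinking state tracking in recurrent models through error control dynamics," arXiv:2605.07755.

[10] A. W. Knapp, *Lie Groups Beyond an Introduction*, 2nd ed. Birkhäuser, 2002.

[11] R. S. Palais, *A Global Formulation of the Lie Theory of Transformation Groups*, Mem. Amer. Math. Soc., no. 22, 1957.

[12] I. Nourdin, D. Nualart, and G. Poly, "Absolute continuity and convergence of densities for random vectors on Wiener chaos," arXiv:1207.5115.

[13] E. Kosov and A. Zhukova, "Nondegeneracy and regularity of polynomial pushforwards," arXiv:2608.01516.

[14] D. M. Kane, "A structure theorem for poorly anticoncentrated Gaussian chaoses and applications to the study of polynomial threshold functions," arXiv:1204.0543.

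[15] S. Verdú, "On channel capacity per unit cost," *IEEE Trans. Inf. Theory*, vol. 36, 1990.

[16] A. N. Shiryaev, "On optimum methods in quickest detection problems," *Theory Probab. Appl.*, vol. 8, 1963.

[17] M. S. Branicky, "Universal computation and other capabilities of hybrid and continuous dynamical systems," *Theoret. Comput. Sci.*, vol. 138, 1995.

[18] D. S. Graça, M. L. Campagnolo, and J. Buescu, "Computability with polynomial differential equations," *Adv. Appl. Math.*, vol. 40, 2008.

[19] E. H. Kerner, "Universal formats for nonlinear ordinary differential systems," *J. Math. Phys.*, vol. 22, 1981.

[20] S. Kusuoka and D. Stroock, "Applications of the Malliavin calculus, Part II," *J. Fac. Sci. Univ. Tokyo Sect. IA Math.*, vol. 32, 1985.
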